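\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\op}{o_{\PP}}
\newcommand{\Op}{O_{\PP}}
\newcommand{\Os}{O_{\ast}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Tzn}{T_n^{\mathrm{ZN}}}
\newcommand{\Tbbr}{T_n^{\mathrm{BBR}}}

\begin{document}

\title{Conditional tests for elliptical symmetry using the sample mean and covariance matrix: level and power without second moments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
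We study the sine statistic for testing elliptical symmetry when the data are standardized with the sample mean and covariance matrix and the variance may be infinite. The dimension $p\ge2$ is fixed and the weight function satisfies mild regularity conditions. The level can be controlled without any moment condition. When calibrated by sign changes, with a smoothing of size $1/\log n$, the test has size $\alpha+O(n^{-\gamma})$ for every $\gamma<1$, uniformly over all centrally symmetric distributions that give no mass to hyperplanes. Without smoothing, the size can tend to one. For elliptical distributions with infinite variance and no atom, the statistic is asymptotically a multiple of Hotelling's statistic at the true center, and the rotation bootstrap of Zhu and Neuhaus is consistent exactly in the domain of attraction of the normal law. The power has sharp tail thresholds. If an independent vector with a finite, non-zero third central moment is added to such an elliptical vector $Z$, the statistic diverges if and only if $\PP(|Z|>x)=o(x^{-3/2})$. For full-dimensional Pareto tails of index $\nu<2$ and an asymmetry of exact order $\beta\ge\nu$ in the characteristic function, it diverges if and only if $\nu>2\beta/(\beta+1)$.

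\medskip
\noindent\textbf{Key Words:} Bootstrap, Conditional test, Elliptical symmetry, Infinite variance, Self-normalization

\noindent\textbf{AMS Subject Classification:} MSC 62H15; 62G09; 62G35; 60F05
\end{abstract}

\section{Introduction}

Much of multivariate analysis remains valid when the normal model is enlarged to the class of elliptical distributions. This class contains laws with arbitrarily heavy tails, and it is the usual setting in which robust estimators are Fisher-consistent. A check of elliptical symmetry should therefore be reliable for data with few moments or none.

Zhu and Neuhaus (2003) proposed conditional tests based on the empirical sine transform of the standardized observations. For the standardization by the sample mean and covariance matrix, they required finite fourth moments. The same statistic, with a Gaussian weight and a calibration by sign changes, gives the affine invariant test for central symmetry of Henze \textsl{et al.} (2003); see also Henze and Mayer (2020). Bianco \textsl{et al.} (2015) obtained its null limit under two moments and, to go further, replaced the classical estimators by robust ones. Their simulations raise a question that this theory does not answer. For bivariate Cauchy samples of size 200, the classical test stayed close to its nominal level, although neither of its estimators converges, and it had almost no power. We know of no earlier limit theory for this statistic when the variance is infinite.

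In this paper, we determine how the tails affect the classical test. Our main result is that its level can be controlled with no condition on the tails. A slightly smoothed calibration by sign changes has a size error of order almost $1/n$, with a constant that does not depend on the symmetric distributions of the observations. The calibration by rotations is more fragile, and for the scheme of Zhu and Neuhaus we identify the elliptical laws with infinite variance for which it is consistent. Heavy tails do destroy the power, and we locate the thresholds. For the skewed additive alternatives simulated by Bianco \textsl{et al.} (2015), the critical tail exponent is $3/2$.

Two earlier ideas underlie the proofs. Efron (1969) and Eaton and Efron (1970) used the invariance of the uncentered second moment matrix under sign changes to study the statistics of Student and Hotelling. LePage (1992) and Cavaliere \textsl{et al.} (2013) showed that sign changes can resample a mean with infinite variance, a case in which the ordinary bootstrap may fail (Athreya, 1987). Here the statistic is nonlinear and the center is unknown under the null hypothesis.

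Section \ref{test} defines the statistic, and Section \ref{main} describes it under the null hypothesis and under alternatives. The level and power of the resampling tests are treated in Section \ref{boot}. Appendix A contains a distribution-free expansion, which is used in the proofs given in Appendices B and C.

\section{Test statistic}\label{test}

Throughout, $p\ge2$ is fixed, a prime denotes transposition, and $|\cdot|$ is the Euclidean or the operator norm. A random vector $X\in\R^p$ is elliptical if $X=\mu+R\,\Sigma^{1/2}u$, where $\Sigma$ is positive definite, $u$ is uniform on the unit sphere and the radius $R$ is independent of $u$. As in Bianco \textsl{et al.} (2015), we always assume that $R>0$ almost surely. Other tests for this hypothesis are given by Koltchinskii and Sakhanenko (2000), Huffer and Park (2007), Albisetti \textsl{et al.} (2020) and Babi\'c \textsl{et al.} (2021).

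Given $X_1,\dots,X_n$, let $\bar X$ be the sample mean and $S=n^{-1}\sum_i(X_i-\bar X)(X_i-\bar X)'$. The residuals are $e_i=S^{-1/2}(X_i-\bar X)$. For a weight function $w$ on $\R^p$, write $\|f\|^2=\int f(t)^2w(t)\,dt$ and let $\langle\cdot,\cdot\rangle$ be the associated inner product. The test rejects for large values of
\[
T_n=\|W_n\|^2,\qquad W_n(t)=\frac1{\sqrt n}\sum_{i=1}^n\sin(t'e_i).
\]
If $S$ is singular, we set $T_n=0$ and all $p$-values equal to one. The following assumption is in force in all our results.

\medskip
\noindent\textbf{(W)} The function $w\ge0$ depends only on $|t|$ and is bounded away from zero near the origin. Moreover, $w(t)\le\bar w(|t|)$, where $\bar w$ is non-increasing on $(0,\infty)$ and $\int(1+|t|)^m\bar w(|t|)\,dt<\infty$ for every $m$.
\medskip

Put $\kappa=\int t_1^2w(t)\,dt$, so that $\int(t'v)^2w(t)\,dt=\kappa|v|^2$. An affine transformation of the data multiplies all the residuals by one orthogonal matrix. Hence $T_n$ and all the bootstrap distributions below are affine invariant.

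\begin{remark}
Assumption (W) covers the Gaussian weights of Henze \textsl{et al.} (2003). The statistic simulated by Bianco \textsl{et al.} (2015) integrates $W_n(ra)^2$ over $r\in[-2,2]$ and over unit vectors $a$. It corresponds to $w(t)\propto|t|^{1-p}\,\ind\{|t|\le2\}$, which is also covered. As these authors point out, the statistic responds only to departures from central symmetry.
\end{remark}

Accordingly, some results are stated under the following enlargement of the null hypothesis, in which the observations need not have a common distribution.

\medskip
\noindent\textbf{(S)} The vectors $X_1,\dots,X_n$ are independent and there is a $\mu$ such that each $X_i-\mu$ has the same law as $\mu-X_i$. The vectors $X_i-\mu$ span $\R^p$ almost surely.
\medskip

We also use two classical conditions on the radius of an elliptical law.

\medskip
\noindent\textbf{(N)} The function $x\mapsto\E[R^2\ind\{R\le x\}]$ is slowly varying at infinity.

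\smallskip
\noindent\textbf{(F)} $\limsup_{x\to\infty}x^2\,\PP(R>x)\big/\E[R^2\ind\{R\le x\}]<\infty$.
\medskip

Condition (N) describes the domain of attraction of the normal law. The weaker condition (F) is that of Feller (1967). It holds for all spherical stable laws and for Student distributions with any number $\nu>0$ of degrees of freedom.

\section{Asymptotic behaviour of the test statistic}\label{main}

\subsection{Behaviour under the null hypothesis}

Let $H_n=n(\bar X-\mu)'S^{-1}(\bar X-\mu)$ be Hotelling's statistic at the true center.

\begin{theorem}\label{thm:null}
\begin{enumerate}
\item[a)] Under {\rm(S)}, for each $m\ge1$, $\E T_n^m$ is bounded by a constant that depends only on $m$, $p$ and $w$.
\item[b)] If the observations are i.i.d.\ and elliptical with $\E R^2=\infty$, then $T_n=\kappa H_n+\op(1)$.
\item[c)] In the setting of b), $T_n/\kappa$ converges in distribution to $\chi^2_p$ if and only if {\rm(N)} holds.
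\end{enumerate}
\end{theorem}

\begin{remark}
The center $\mu$ appears in b) although it is not used to compute $T_n$. Since $S$ explodes, nearly all the residuals gather around the point $S^{-1/2}(\mu-\bar X)$, and $T_n$ ends up measuring the position of that point. Given b), part c) is a form of the theorems of Gin\'e \textsl{et al.} (1997) and Gin\'e and G\"otze (2004) on self-normalized sums. We include the short argument because it is needed again in Section \ref{boot}.
\end{remark}

\subsection{Behaviour under the alternative}

We begin with the additive alternatives of Bianco \textsl{et al.} (2015). No regularity is imposed on the tail of the elliptical part.

\begin{theorem}\label{thm:add}
Let $X_i=Z_i+Y_i$, where the pairs $(Z_i,Y_i)$ are i.i.d.\ copies of $(Z,Y)$, the vector $Z$ is elliptical with radius $R$, and $Y$ is independent of $Z$. Let $\ell\ge3$ be odd. Assume that $\E|Y|^\ell<\infty$ and that $\ell$ is the smallest odd integer for which $\E\{a'(Y-\E Y)\}^\ell\neq0$ for some $a$. Put $q=2\ell/(\ell+1)$.
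\begin{enumerate}
\item[a)] $T_n\to\infty$ in probability if and only if $x^q\,\PP(R>x)\to0$ as $x\to\infty$.
\item[b)] If $x^q\,\PP(R>x)\to\infty$, then $T_n(X_1,\dots,X_n)-T_n(Z_1,\dots,Z_n)\to0$ in probability.
\end{enumerate}
\end{theorem}

\begin{remark}
In the simulations of Bianco \textsl{et al.} (2015), $Y$ is $\Delta$ times a vector of independent $\chi^2_1$ variables, so $q=3/2$. For Cauchy $Z$, their Table 1 reports rejection frequencies $0.056$, $0.058$, $0.062$ and $0.076$ at $\Delta=0$, $0.5$, $1$ and $1.5$, in agreement with b). Part b) also applies to their normal model with $10\%$ Cauchy contamination, for which the frequency at $\Delta=1.5$ and $n=200$ is $0.888$. In that model, the separation between the null and alternative distributions of $T_n$ disappears as $n$ grows.
\end{remark}

For tails of Pareto type, the additive structure can be dropped.

\begin{theorem}\label{thm:phase}
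Let $X_i$ be i.i.d.\ copies of $X$. Assume that, for some $0<\nu<2$, the measures $x^\nu\,\PP(|X|>x,\ X/|X|\in\cdot\,)$ converge weakly, as $x\to\infty$, to a finite measure whose support spans $\R^p$. Assume also that, for some $b\in\R^p$ and $\beta\ge\nu$, the function $g(u)=\E\sin\{u'(X-b)\}$ is $O(|u|^\beta)$ at the origin.
\begin{enumerate}
\item[a)] If $\nu\le2\beta/(\beta+1)$, then $T_n=\Op(1)$.
\item[b)] Suppose that $\nu>2\beta/(\beta+1)$ and that $r^{-\beta}g(ru)\to Q(u)$ as $r\downarrow0$ for every $u$, where $Q$ is continuous and not identically zero. Then $\theta=1+\beta-2\beta/\nu$ is positive, and $T_n/n^\theta$ is bounded away from zero and infinity in probability.
\end{enumerate}
\end{theorem}

\begin{remark}
If $\nu<1$, then $|g(u)|\le\E\min(1,|u||X-b|)=O(|u|^\nu)$, so a) always applies with $\beta=\nu$. The statistic then remains bounded whatever the asymmetry, even for data confined to an orthant.

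Another threshold arises for contaminated distributions $(1-\tau)P_0+\tau P_1$ with $0<\tau<1$. Let $P_0$ be a centered spherical Student law with $\nu<2$, whose characteristic function is $1-c|u|^\nu+o(|u|^\nu)$ with $c>0$. Let $P_1$ have three moments and mean $m\ne0$. With $b=\tau m$, we get $g(u)=c\tau(1-\tau)|u|^\nu u'm+o(|u|^{\nu+1})$. Thus $\beta=\nu+1$, and $T_n$ diverges if and only if $\nu>\sqrt2$.
\end{remark}

\section{Bootstrap method}\label{boot}

Let $u_i$ be i.i.d.\ and uniform on the sphere, independent of the data. Put $e_i^\circ=|e_i|u_i$ and let $\bar e^\circ$ be the mean of these vectors. The bootstrap statistic of Zhu and Neuhaus (2003), in the form recalled in Section 4 of Bianco \textsl{et al.} (2015), is
\[
\Tzn=\Big\|\frac1{\sqrt n}\sum_i\sin(t'e_i^\circ)-\sqrt n\,\sin(t'\bar e^\circ)\,\frac1n\sum_i\cos(t'e_i^\circ)\Big\|^2 .
\]
Bianco \textsl{et al.} (2015) standardize the rotated sample again and use $\Tbbr=T_n(e_1^\circ,\dots,e_n^\circ)$.

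\begin{theorem}\label{thm:rot}
Let the observations be i.i.d.\ and elliptical with $\E R^2=\infty$.
\begin{enumerate}
\item[a)] If {\rm(N)} holds, the conditional laws of $\Tzn/\kappa$ and $\Tbbr/\kappa$ given the data converge weakly to $\chi_p^2$, in probability.
\item[b)] If {\rm(N)} fails, the bounded Lipschitz distance between the unconditional laws of $\Tzn$ and $T_n$ does not tend to zero. Hence the bootstrap law of $\Tzn$ is consistent neither for the law of $T_n$ nor for its conditional law given the true radii.
\end{enumerate}
\end{theorem}

Sign changes behave much better. Fix an infinitely differentiable distribution function $K$ of a law supported in $[-1,1]$, and a number $\delta\in[0,1]$. All the random variables generated below are independent of each other and of the data.

\begin{enumerate}
\item[\textbf{Step 1}] Generate $J\sim K$ and compute $T_n+\delta J$.
\item[\textbf{Step 2}] Generate $J^\star\sim K$ and i.i.d.\ symmetric signs $\eta_1,\dots,\eta_n$. Let $T_n^\star=\|W_n^\star\|^2$, where
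\[
W_n^\star(t)=\frac1{\sqrt n}\sum_{i=1}^n\eta_i\Big\{\sin(t'e_i)-t'e_i\;\frac1n\sum_{j=1}^n\cos(t'e_j)\Big\}.
\]
\item[\textbf{Step 3}] Reject if $\hat p=\PP(T_n^\star+\delta J^\star\ge T_n+\delta J\mid X_1,\dots,X_n,J)$ is at most $\alpha$. In practice, $\hat p$ is approximated by repeating Step 2.
\end{enumerate}

For $\delta=0$, this is the procedure of Henze \textsl{et al.} (2003), which builds on Neuhaus and Zhu (1998).

\begin{theorem}\label{thm:unif}
For every $0<\gamma<1$ there is a constant $C$, depending only on $\gamma$, $p$, $w$ and $K$, such that, for every $n$, every $0<\delta\le1$ and every sample satisfying {\rm(S)},
\[
\sup_{0\le\alpha\le1}\big|\PP(\hat p\le\alpha)-\alpha\big|\le C\,(n\delta^2)^{-\gamma}.
\]
\end{theorem}

\begin{remark}
With $\delta=1/\log n$, the size error is $O(n^{-\gamma})$ for every $\gamma<1$, uniformly over all elliptical distributions. A user who prefers not to randomize may reject when $\PP(T_n^\star\ge T_n-2\delta\mid X_1,\dots,X_n)\le\alpha$. This probability is at least $\hat p$, so the size is at most $\alpha+C(n\delta^2)^{-\gamma}$.
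\end{remark}

The smoothing is unnecessary for the usual heavy-tailed models, but it cannot be omitted in general.

\begin{theorem}\label{thm:nosmooth}
Let the observations be i.i.d.\ and elliptical, and let $\delta=\delta_n\ge0$.
\begin{enumerate}
\item[a)] If {\rm(F)} holds and $\delta_n\to0$, then $\hat p$ converges in distribution to the uniform law on $[0,1]$.
\item[b)] Suppose that $\PP(R>x)=(\log x)^{-2}$ for $\log x\ge1$, that $w$ is a Schwartz function and that $n\delta_n\to0$. Then $\hat p\to0$ in probability. The $p$-value $\PP(\Tbbr\ge T_n\mid X_1,\dots,X_n)$ also tends to zero in probability.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:power}
\begin{enumerate}
\item[a)] If $T_n\to\infty$ in probability, the tests of level $\alpha>0$ based on $T_n^\star$, $\Tzn$ and $\Tbbr$ reject with probability tending to one.
\item[b)] In the setting of Theorem \ref{thm:add} b), if $R$ satisfies {\rm(F)} and $\delta_n\to0$, then $\PP(\hat p\le\alpha)\to\alpha$.
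\end{enumerate}
\end{corollary}

\begin{remark}
When $w$ is positive everywhere, the law of large numbers shows that the test is consistent against every asymmetric law with a finite, non-singular covariance matrix. The exponent two cannot be lowered. Given $r<2$, choose an odd $\ell\ge3$ and $\nu>0$ with $r<\nu<2\ell/(\ell+1)$. Let $Z$ be Student with $\nu$ degrees of freedom. Let $Y=(V,0,\dots,0)'$, where $V$ has density $(1+P_\ell)/2$ on $[-1,1]$ and $P_\ell$ is the Legendre polynomial. Then $Z+Y$ is asymmetric and has a finite moment of order $r$, and the power tends to $\alpha$.
\end{remark}

\begin{remark}
Two questions are left open. We have not found the smallest smoothing that gives a uniform level: $\sqrt n\,\delta_n\to\infty$ is enough, while $n\delta_n\to0$ can fail. Also, when (N) fails, we show that the calibration by $\Tbbr$ is invalid only in the example of Theorem \ref{thm:nosmooth} b).
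\end{remark}

\appendix
\refstepcounter{section}
\section*{Appendix A: A distribution-free expansion}

The letters $c$ and $C$ denote positive constants that may change from line to line. For $k\ge1$, let $\|f\|_{(k)}^2=k^p\int f(s)^2\,\bar w(|s|/k)\,ds$. If the singular values of a matrix $B$ lie in $[1/k,k]$, a change of variables gives
\begin{equation}\label{change}
\|f(B\,\cdot)\|\le\|f\|_{(k)}.
\end{equation}
This holds for each realization, so $B$ may depend on the data. We also use the Khintchine--Kahane inequality (Ledoux and Talagrand, 1991, Theorem 4.7). For i.i.d.\ symmetric signs $\eps_i$ and vectors $v_i$ in a Hilbert space, it states that $\E|\sum_i\eps_iv_i|^m\le C_m(\sum_i|v_i|^2)^{m/2}$.

Assume (S) and let $S_0=n^{-1}\sum_i(X_i-\mu)(X_i-\mu)'$. Multiplying the vectors $X_i-\mu$ by independent signs $\eps_i$ changes neither $S_0$ nor the law of the sample. By conditioning and affine invariance, we may therefore take the sample to be $\eps_1z_1,\dots,\eps_nz_n$, where the $z_i=S_0^{-1/2}(X_i-\mu)$ are fixed and
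\[
\frac1n\sum_iz_iz_i'=I.
\]
Write the bootstrap signs as $\eta_i=\eps_i\zeta_i$, so that $\eps$ and $\zeta$ are independent vectors of i.i.d.\ signs. Put $\phi(t)=n^{-1}\sum_i\cos(t'z_i)$ and $c_i(t)=\cos(t'z_i)-\phi(t)$, and define
\begin{gather*}
\xi_\eps=\frac1{\sqrt n}\sum_i\eps_iz_i,\qquad
U_\eps(t)=\frac1{\sqrt n}\sum_i\eps_i\sin(t'z_i),\\
L_\eps(t)=U_\eps(t)-\phi(t)\,t'\xi_\eps,\qquad
M(t)=-\,t'\xi_\eps\,\frac1{\sqrt n}\sum_i\eps_i\zeta_ic_i(t).
\end{gather*}
The quantities $\xi_\zeta$, $U_\zeta$ and $L_\zeta$ are defined in the same way. Let $G=\{|\xi_\eps|^2\le n/4\}$.

We say that a random variable is $\Os(r)$ if, for every $m\ge1$, its $L^m$ norm is at most $C_mr$, with $C_m$ independent of $n$, $\delta$ and the $z_i$. Such bounds can be multiplied, by H\"older's inequality, and they are preserved by conditional expectations.

\begin{lemma}\label{lem:exp}
The variables $|\xi_\eps|$, $\|L_\eps\|$ and $\|M\|$ are $\Os(1)$, and $\ind_{G^c}=\Os(1/n)$. For $F\in\{L_\eps,L_\zeta,M\}$ and any random matrix $B$ with $|B-I|\le1/2$,
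\begin{equation}\label{grad}
\|F(B\,\cdot)-F\|\le|B-I|\,\Os(1).
\end{equation}
Moreover,
\[
\ind_G\,\|W_n-L_\eps\|=\Os(1/n),\qquad
\ind_G\,\|W_n^\star-L_\zeta-n^{-1/2}M\|=\Os(1/n).
\]
\end{lemma}

\begin{proof}
We have $\sum_i|z_i|^2=np$, $|\phi|\le1$ and $|\nabla\phi|\le1$. The Khintchine--Kahane inequality gives $|\xi_\eps|=\Os(1)$, and hence $\ind_{G^c}\le4|\xi_\eps|^2/n=\Os(1/n)$. It also shows that, for each fixed $s$, both $F(s)$ and $|\nabla F(s)|$ are $\Os(1+|s|)$. By Minkowski's integral inequality and (W), pointwise bounds that are polynomial in $|s|$ carry over to the norms $\|\cdot\|$ and $\|\cdot\|_{(2)}$. This proves the first assertions.

With $B_\tau=I+\tau(B-I)$, we have $F(Bt)-F(t)=\int_0^1\nabla F(B_\tau t)'(B-I)t\,d\tau$ and $|t|\le2|B_\tau t|$. By \eqref{change}, $\|F(B\,\cdot)-F\|\le2|B-I|\,\big\||s|\,|\nabla F(s)|\big\|_{(2)}$, which gives \eqref{grad}.

The sample mean is $d=\xi_\eps/\sqrt n$ and the sample covariance matrix is $I-dd'$. On $G$, the matrix $B=(I-dd')^{-1/2}$ satisfies $|B-I|\le|d|^2\le1/4$, and $e_i=B(\eps_iz_i-d)$. Write $a=s'd$ and $V(s)=n^{-1/2}\sum_i\eta_i\cos(s'z_i)$. The addition formulas give $W_n(t)=\widetilde W(Bt)$ and $W_n^\star(t)=\widetilde W^\star(Bt)$, where
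\begin{align*}
\widetilde W(s)&=U_\eps(s)\cos a-\sqrt n\,\phi(s)\sin a,\\
\widetilde W^\star(s)&=U_\zeta(s)\cos a-V(s)\sin a-\widetilde\phi(s)\{s'\xi_\zeta-aV(0)\},\\
\widetilde\phi(s)&=\phi(s)\cos a+n^{-1/2}U_\eps(s)\sin a .
\end{align*}
Since $n^{-1/2}M(s)=-a\{V(s)-\phi(s)V(0)\}$, we obtain
\begin{align*}
\widetilde W-L_\eps&=(\cos a-1)U_\eps-\sqrt n\,(\sin a-a)\phi,\\
\widetilde W^\star-L_\zeta-n^{-1/2}M&=(\cos a-1)U_\zeta-(\sin a-a)V-(\widetilde\phi-\phi)\{s'\xi_\zeta-aV(0)\}.
\end{align*}
For fixed $s$, we have $a=\Os(|s|/\sqrt n)$, while $U_\eps(s)$, $U_\zeta(s)$ and $V(s)$ are $\Os(1)$. Both right-hand sides are therefore $\Os((1+|s|)^3/n)$, and their $\|\cdot\|_{(2)}$ norms are $\Os(1/n)$. The result follows from \eqref{change} and \eqref{grad}, because $|d|^2=\Os(1/n)$.
\end{proof}

\refstepcounter{section}
\section*{Appendix B: Proofs of Theorems \ref{thm:null}, \ref{thm:add} and \ref{thm:phase}}

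From now on, limits of random quantities are in probability unless stated otherwise.

\begin{lemma}\label{lem:small}
For each $n$, let $x_1,\dots,x_n$ be conditionally independent given a $\sigma$-field $\mathcal F_n$. Assume that $n^{-1}\sum_i\E[\min(1,|x_i|^2)\mid\mathcal F_n]\to0$ and that $\sqrt n\,\bar x=\Op(1)$. Put $m_n(s)=n^{-1/2}\sum_i\E[\sin(s'x_i)\mid\mathcal F_n]$ and $\phi_x(s)=n^{-1}\sum_i\cos(s'x_i)$. Then, in every norm $\|\cdot\|_{(k)}$,
\[
\frac1{\sqrt n}\sum_i\sin(s'x_i)=m_n(s)+\op(1),
\]
and both $\sqrt n\,\phi_x(s)\sin(s'\bar x)$ and $\sqrt n\,\phi_x(s)\,s'\bar x$ equal $\sqrt n\,s'\bar x+\op(1)$. Consequently,
\begin{equation}\label{smallexp}
\frac1{\sqrt n}\sum_i\sin\{s'(x_i-\bar x)\}=\cos(s'\bar x)\,m_n(s)-\sqrt n\,s'\bar x+\op(1).
\end{equation}
\end{lemma}

\begin{proof}
Both $\sin^2(s'x)$ and $1-\cos(s'x)$ are at most $2(1+|s|^2)\min(1,|x|^2)$. The first claim follows by integrating the conditional variance with respect to $s$. By the conditional Markov inequality, $n^{-1}\sum_i\min(1,|x_i|^2)\to0$. Thus $0\le1-\phi_x(s)\le(1+|s|^2)\,\op(1)$ uniformly in $s$. The other claims follow from this bound and from $|\sin a-a|\le|a|^3$.
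\end{proof}

In the next lemma, the $Z_i$ are i.i.d.\ and elliptical with $\mu=0$, $\Sigma=I$ and $\E R^2=\infty$. The $Y_i$ are i.i.d., independent of the $Z_i$, with mean zero and finite variance, and $Y_i=0$ is allowed. We represent the sample as $X_i=\eps_iZ_i+Y_i$ and put
\[
S_0=\frac1n\sum_iZ_iZ_i',\qquad A=S_0^{-1/2},\qquad z_i=AZ_i,\qquad x_i=AX_i,\qquad g(u)=\E\sin(u'Y_1).
\]
The notation of Appendix A refers to these $z_i$. We compute the residuals from the $x_i$, so that $e_i=B(x_i-\bar x)$, where $B$ is the inverse square root of the sample covariance matrix of the $x_i$.

\begin{lemma}\label{lem:coll}
The quantities $|A|$, $|B-I|$, $n^{-1}\sum_i\min(1,|z_i|^2)$ and $n^{-1}\sum_i|e_i-\eps_iz_i|^2$ tend to zero. With $D(s)=\sqrt n\cos(s'\bar x)\,\phi(s)\,g(As)$, we have, in the norm $\|\cdot\|$,
\[
W_n(t)=D(Bt)-t'\xi_\eps+\op(1),\qquad W_n^\star(t)=-t'\xi_\zeta+\op(1).
\]
\end{lemma}

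\begin{proof}
For each $r$, the matrix $S_0$ dominates $n^{-1}\sum_iZ_iZ_i'\,\ind\{R_i\le r\}$, which tends to $p^{-1}\E[R^2\ind\{R\le r\}]\,I$. Hence $|A|\to0$. The bound $\min(1,|z_i|^2)\le|A|^2r^2+\ind\{R_i>r\}$ then gives $n^{-1}\sum_i\min(1,|z_i|^2)\to0$.

Next, $n^{-1}\sum_i|AY_i|^2\to0$ and $\sqrt n\,A\bar Y\to0$. Thus $\sqrt n\,\bar x=\xi_\eps+\op(1)$ and $n^{-1}\sum_ix_ix_i'\to I$. It follows that $B\to I$ and $n^{-1}\sum_i|e_i-\eps_iz_i|^2\to0$.

Given $Z_1,\dots,Z_n$, the $x_i$ are independent and $\sin(s'x_i)$ has mean $\cos(s'z_i)g(As)$. The expansion of $W_n$ follows from \eqref{smallexp} and \eqref{change}.

Finally, $n^{-1}\sum_i\min(1,|e_i|^2)\to0$. Lemma \ref{lem:small}, applied to the vectors $\eta_ie_i$ given the data, yields $W_n^\star(t)=-t'n^{-1/2}\sum_i\eta_ie_i+\op(1)$. The vector $n^{-1/2}\sum_i\eta_ie_i-\xi_\zeta$ has conditional second moment $n^{-1}\sum_i|e_i-\eps_iz_i|^2$, which tends to zero.
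\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:null}]
Part a) follows from Lemma \ref{lem:exp}, together with the bound $T_n\le n\int w$ on $G^c$. For b), Lemma \ref{lem:coll} with $Y_i=0$ gives $T_n=\kappa|\xi_\eps|^2+\op(1)$, while $H_n=|\xi_\eps|^2/(1-|\xi_\eps|^2/n)$.

To prove c), we use the theorem of O'Brien (1980): condition (N) holds if and only if $\max_iR_i^2/\sum_jR_j^2\to0$. Let $h_i=|z_i|^2/n$. Since $\sum_{i,j}(z_i'z_j)^2=n^2p$, averaging over the signs gives
\begin{equation}\label{fourth}
\E|\xi_\eps|^4=p^2+2p-2\,\E\sum_ih_i^2 .
\end{equation}
All moments of $|\xi_\eps|$ are bounded. So, if $|\xi_\eps|^2$ converges in law to $\chi_p^2$, then $\E\sum_ih_i^2\to0$. This implies (N), because $h_i\ge R_i^2/\sum_jR_j^2$.

Conversely, assume (N). Let $r_i=R_i/(\sum_jR_j^2)^{1/2}$ and let $v_i$ be the direction of the $i$-th observation. Conditioning on the radii, Lindeberg's theorem shows that $\sum_ir_iv_i$ converges in law to $N(0,I/p)$. Chebyshev's inequality gives $\sum_ir_i^2v_iv_i'\to I/p$. Hence $|\xi_\eps|^2$ converges in law to $\chi^2_p$.
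\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:add}]
By affine invariance, assume that $\mu=0$, $\Sigma=I$ and $\E Y=0$. The function $g(u)=\E\sin(u'Y)$ has bounded continuous derivatives up to order $\ell$, and those of lower order vanish at the origin. Thus $|g(u)|\le C|u|^\ell$. Moreover, there is a unit vector $v$ such that $|\partial_v^\ell g|\ge c$ near the origin.

Suppose first that $\E R^2<\infty$, so that $x^q\PP(R>x)\to0$. Let $\Sigma_X$ be the covariance matrix of $X$ and $\psi$ the characteristic function of $Z$. The empirical characteristic function converges uniformly on compact sets, so $T_n/n\to\|(\psi g)(\Sigma_X^{-1/2}\,\cdot)\|^2$. The limit is positive, because $\psi$ and $w$ are positive near the origin and $g$ does not vanish identically in any neighbourhood of it.

Suppose now that $\E R^2=\infty$, and use Lemma \ref{lem:coll}. We claim that, with probability tending to one,
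\begin{equation}\label{drift}
c\,n\,\lambda_{\max}(S_0)^{-\ell}\le\|D(B\,\cdot)\|^2\le C\,n\,\lambda_{\min}(S_0)^{-\ell}.
\end{equation}
The upper bound follows from $|g(As)|\le C|A|^\ell|s|^\ell$. For the lower bound, take $r>0$ such that $w\ge c$ on $\{0<|t|\le2r\}$. With probability tending to one, $|B-I|\le1/2$ and $\cos(s'\bar x)\phi(s)\ge1/2$ for $|s|\le r$. Then
\[
\|D(B\,\cdot)\|^2\ge c\,n\int_{|s|\le r}g(As)^2\,ds .
\]
Put $\tau=r\lambda_{\min}(A)/(2\ell)$ and $y=\tau A^{-1}v$, so that $|y|\le r/(2\ell)$. Since $|A|\to0$, the mean value theorem for finite differences shows that, with probability tending to one,
\[
\Big|\sum_{j=0}^\ell(-1)^j\binom\ell j\,g\big(A(s+jy)\big)\Big|\ge c\,\tau^\ell\qquad\text{for all }|s|\le r/2 .
\]
Squaring and integrating, we obtain $\int_{|s|\le r}g(As)^2ds\ge c\,\lambda_{\min}(A)^{2\ell}$. This proves \eqref{drift}.

Note that $2/q=1+1/\ell$. If $x^q\PP(R>x)\to0$, then $n\PP(R>n^{1/q})\to0$ and, as $q<2$,
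\[
n^{1-2/q}\,\E[R^2\ind\{R\le n^{1/q}\}]\le n^{1-2/q}\int_0^{n^{1/q}}2x\,\PP(R>x)\,dx\to0 .
\]
Therefore $\sum_iR_i^2=\op(n^{2/q})$ and $\lambda_{\max}(S_0)=\op(n^{1/\ell})$. Since $\xi_\eps=\Op(1)$, \eqref{drift} gives $T_n\to\infty$.

For the remaining assertions, take $p$ disjoint blocks of $\lfloor n/p\rfloor$ indices and select in each block a $Z_i$ with the largest radius. Let $\rho_n$ be the smallest of the $p$ selected radii. The selected directions $v_1,\dots,v_p$ are i.i.d.\ uniform and independent of the radii, and
\[
\lambda_{\min}(S_0)\ge n^{-1}\rho_n^2\;\lambda_{\min}\Big(\sum_{j=1}^pv_jv_j'\Big).
\]
The last factor is almost surely positive, and its law does not depend on $n$.

Suppose that $x_k^q\,\PP(R>x_k)\ge c$ for some sequence $x_k\to\infty$. Along $n=\lfloor x_k^q\rfloor$, the probability that $\rho_n\ge n^{1/q}$ is bounded away from zero. By \eqref{drift}, so is the probability that $\|D(B\,\cdot)\|\le C$, for a suitable $C$. Since $\xi_\eps$ is tight, $T_n$ does not diverge. This completes the proof of a).

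If $x^q\PP(R>x)\to\infty$, then $\rho_n/n^{1/q}\to\infty$ and $\|D(B\,\cdot)\|\to0$. Both statistics in b) then equal $\kappa|\xi_\eps|^2+\op(1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:phase}]
The tail assumption is invariant under translations, so we take $b=0$. Since $g$ is bounded, $|g(u)|\le C|u|^\beta$ for all $u$. Put $a_n=n^{1/\nu}$ and $x_i=\sqrt n\,X_i/a_n$. From $\PP(|X|>x)\le Cx^{-\nu}$ we get
\begin{equation}\label{trunc}
\E\min(1,|X|^2/x^2)\le Cx^{-\nu},\qquad x>0 .
\end{equation}
In particular, $\E\min(1,|x_1|^2)\to0$. If $\varphi$ is the characteristic function of $X$, then $\beta\ge\nu$ and \eqref{trunc} give
\[
|1-\varphi(u/a_n)^n|\le n|1-\varphi(u/a_n)|\le C(|u|^\nu+|u|^\beta).
\]
Hence $\sqrt n\,\bar x=\sum_iX_i/a_n$ is tight.

The matrix $n^{-1}\sum_ix_ix_i'=\sum_iX_iX_i'/a_n^2$ is $\Op(1)$, by \eqref{trunc} and truncation. To bound it from below, choose $p$ linearly independent points in the support of the limit measure. Take disjoint open neighbourhoods $N_1,\dots,N_p$ of these points such that $\lambda_{\min}(\sum_jv_jv_j')\ge c$ whenever $v_j\in N_j$. For each $r>0$,
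\[
\liminf_n\,n\,\PP(|X|>ra_n,\ X/|X|\in N_j)\ge c\,r^{-\nu}.
\]
For small $r$, with high probability each $N_j$ thus contains the direction of an observation of norm greater than $ra_n$. The smallest eigenvalue is then at least $cr^2$. Consequently, the inverse square root $B$ of the sample covariance matrix of the $x_i$ satisfies $|B|+|B^{-1}|=\Op(1)$.

By \eqref{smallexp} and \eqref{change}, $T_n^{1/2}=\|D(B\,\cdot)\|+\Op(1)$, where now $D(s)=\sqrt n\cos(s'\bar x)\,g(\sqrt n\,s/a_n)$. With $\theta=1+\beta-2\beta/\nu$, we have $|D(s)|\le Cn^{\theta/2}|s|^\beta$. This proves a), where $\theta\le0$. In b), dominated convergence gives $\|n^{-\theta/2}D-Q\|_{(k)}\to0$ for every $k$. The function $Q$ is homogeneous and non-zero on an open cone. So $\|Q(B\,\cdot)\|$ is a positive continuous function of the invertible matrix $B$, and b) follows.
\end{proof}

\refstepcounter{section}
\section*{Appendix C: Proofs of the results in Section \ref{boot}}

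\begin{proof}[Proof of Theorem \ref{thm:rot}]
Let $\hat h_i=|e_i|^2/n$ and $\xi^\circ=\sum_i\hat h_i^{1/2}u_i$. Since $\sum_i\hat h_i=p$, all moments of $|\xi^\circ|$ are bounded. By Lemma \ref{lem:coll} with $Y_i=0$, we may apply Lemma \ref{lem:small} to the $e_i^\circ$ given the data. This gives $\Tzn=\kappa|\xi^\circ|^2+\op(1)$.

Lemma \ref{lem:coll} and the Cauchy--Schwarz inequality also give $\sum_i|\hat h_i-h_i|\to0$. As $\E(u_i'u_j)^2=1/p$ for $i\neq j$,
\[
\E|\xi^\circ|^4=p^2+\frac2p\,\E\sum_{i\ne j}\hat h_i\hat h_j=p^2+2p-\frac2p\,\E\sum_ih_i^2+o(1).
\]
Comparing with \eqref{fourth}, we find that
\[
\E|\xi^\circ|^4-\E|\xi_\eps|^4=2\Big(1-\frac1p\Big)\E\sum_ih_i^2+o(1).
\]
If the distance in b) tends to zero, so does the left-hand side, by uniform integrability. Then $\E\sum_ih_i^2\to0$, which implies (N) as in the proof of Theorem \ref{thm:null}. This proves the first assertion of b). The second follows by taking expectations.

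Under (N), the same proof shows that $\sum_ih_i^2\to0$, and hence $\max_i\hat h_i\to0$. By Lindeberg's theorem, the conditional law of $\xi^\circ$ tends to $N(0,I)$. Moreover, $\sum_i\hat h_iu_iu_i'\to I$, so the covariance matrix of the rotated sample tends to $I$. By \eqref{smallexp} and \eqref{change}, $\Tbbr=\kappa|\xi^\circ|^2+\op(1)$ as well. This proves a).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:unif}]
We work in the setting of Appendix A, with the $z_i$ fixed, and write $\E_\zeta$ for the expectation over $\zeta$. Let
\[
F(x)=\E_\zeta K\Big(\frac{x-\|L_\zeta\|^2}\delta\Big),\qquad
F^\star(x)=\E_\zeta K\Big(\frac{x-T_n^\star}\delta\Big).
\]
On $G$, we have $\hat p=1-F^\star(T_n+\delta J)$. The function $F$ is the continuous distribution function of $\|L_\eps\|^2+\delta J$, so $p_0=1-F(\|L_\eps\|^2+\delta J)$ is exactly uniform. We will show that
\begin{equation}\label{goal}
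\hat p-p_0=\Os\big(1/(n\delta^2)\big).
\end{equation}
The event $G^c$ may be ignored, since $\ind_{G^c}=\Os(1/n)$. On $G$, Lemma \ref{lem:exp} gives
\[
T_n=\|L_\eps\|^2+\Os(1/n),\qquad
T_n^\star=\|L_\zeta\|^2+2n^{-1/2}\langle L_\zeta,M\rangle+\Os(1/n).
\]
Let $\dot K$ be the density of $K$ and put $k_x=\dot K\{(x-\|L_\zeta\|^2)/\delta\}$. By Taylor's formula, on $G$,
\begin{equation}\label{taylor}
\sup_x\Big|F^\star(x)-F(x)+\frac2{\delta\sqrt n}\,\E_\zeta\big[k_x\langle L_\zeta,M\rangle\big]\Big|=\Os\big(1/(n\delta^2)\big).
\end{equation}

The first-order term in \eqref{taylor} is small because the signs of the data cancel in it. By the definition of $M$,
\[
\E_\zeta\big[k_x\langle L_\zeta,M\rangle\big]=-\frac1{\sqrt n}\,\xi_\eps'\,\Gamma(x),\qquad
\Gamma(x)=\sum_i\eps_ig_i(x),
\]
where
\[
g_i(x)=\int t\,c_i(t)\,\E_\zeta\big[\zeta_i\,k_xL_\zeta(t)\big]\,w(t)\,dt .
\]
The functions $g_i:\R\to\R^p$ are non-random, smooth and compactly supported. We have $|c_i|\le2$, and the $\zeta_i$ are orthonormal. The inequalities of Cauchy--Schwarz and Bessel therefore give
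\[
\sum_i|g_i(x)|^2\le4p\kappa\int\sum_i\big(\E_\zeta[\zeta_ik_xL_\zeta(t)]\big)^2w(t)\,dt
\le4p\kappa\,\E_\zeta\big[k_x^2\,\|L_\zeta\|^2\big].
\]
The same bound holds with $\partial_xg_i$ and $\partial_xk_x$ in place of $g_i$ and $k_x$. Now $\int k_x^2\,dx\le C\delta$ and $\int(\partial_xk_x)^2dx\le C/\delta$. By the Khintchine--Kahane inequality, the $L^2(dx)$ norms of $\Gamma$ and $\partial_x\Gamma$ are $\Os(\delta^{1/2})$ and $\Os(\delta^{-1/2})$, respectively. Since $\sup_x|\Gamma(x)|^2$ is at most twice their product, $\sup_x|\Gamma(x)|=\Os(1)$.

The first-order term in \eqref{taylor} is thus $\Os(1/(n\delta))$ uniformly in $x$, and $\sup_x|F^\star-F|=\Os(1/(n\delta^2))$ on $G$. As $F$ is Lipschitz with constant $C/\delta$, we obtain \eqref{goal}.

Finally, we may assume that $n\delta^2\ge1$. For every $r>0$ and $m\ge1$,
\[
|\PP(\hat p\le\alpha)-\alpha|\le r+\PP(|\hat p-p_0|>r)\le r+C_m(rn\delta^2)^{-m}.
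\]
Take $r=(n\delta^2)^{-\gamma}$ and $m\ge\gamma/(1-\gamma)$, and average over the $z_i$.
\end{proof}

\begin{lemma}\label{lem:pval}
In the setting of Appendix A or of Lemma \ref{lem:coll}, let $f_\eps=f_n(z,\eps)$ and $f_\zeta=f_n(z,\zeta)$ for a measurable function $f_n$, where $z=(z_1,\dots,z_n)$. Suppose that $T_n=f_\eps+\op(1)$, that $T_n^\star=f_\zeta+\op(1)$, that $\delta_n\to0$ and that
\begin{equation}\label{anti}
\lim_{r\downarrow0}\ \limsup_n\ \PP(|f_\eps-f_\zeta|\le r)=0 .
\end{equation}
Then $\hat p$ converges in distribution to the uniform law.
\end{lemma}

\begin{proof}
Let $p_1=\PP(f_\zeta\ge f_\eps\mid z,\eps)$. For every $r>0$,
\[
\E|\hat p-p_1|\le\PP(|f_\eps-f_\zeta|\le r)+\PP(|T_n-f_\eps|+|T_n^\star-f_\zeta|+2\delta_n>r)+o(1),
\]
where the last term accounts for a singular $S$. Hence $\hat p-p_1\to0$. Given $z$, the variables $f_\eps$ and $f_\zeta$ are i.i.d. Breaking ties at random therefore turns $p_1$ into an exactly uniform variable. This changes it in $L^1$ by at most $\PP(f_\eps=f_\zeta)$, which tends to zero.
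\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:nosmooth} a)]
Assume that the law is spherical about the origin.

\emph{Finite variance.} Rescale so that the covariance matrix is $I$, and let $\psi$ be the characteristic function. By Lemma \ref{lem:exp}, we may take $f_\eps=\|L_\eps\|^2$. Apply \eqref{grad} with $B=S_0^{1/2}\to I$, and then the law of large numbers. This gives
\[
L_\eps(t)=\frac1{\sqrt n}\sum_i\eps_i\{\sin(t'X_i)-\psi(t)\,t'X_i\}+\op(1),
\]
and likewise for $L_\zeta$. By the central limit theorem in Hilbert spaces, $(L_\eps,L_\zeta)$ converges in law to a pair of independent copies of a Gaussian element. This element is not zero. Otherwise, a third-order expansion at $t=0$ would give $(t'X_1)^3=3|t|^2\,t'X_1$ for all $t$, which is impossible when $p\ge2$ and $X_1\ne0$. Its squared norm thus has a continuous law, and \eqref{anti} holds.

\emph{Infinite variance.} By Lemma \ref{lem:coll}, we may take $f_\eps=\kappa|\xi_\eps|^2$. Let $\Lambda(x)=\E\min(1,R^2/x^2)$. This function is locally absolutely continuous, with $-x\,d\Lambda/dx=2x^{-2}\E[R^2\ind\{R\le x\}]$. By (F), there is a $\lambda>0$ such that $x^\lambda\Lambda(x)$ is eventually non-increasing. Choose $a_n$ with $n\Lambda(a_n)=1$. For fixed $0<r<1$ and large $n$,
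\begin{equation}\label{feller}
n\Lambda(ra_n)\ge r^{-\lambda},\qquad n\Lambda(a_n/r)\le r^\lambda .
\end{equation}
For a set of indices $\cI$, put $s_\cI=\sum_{i\in\cI}X_i/a_n$ and $V_\cI=\sum_{i\in\cI}X_iX_i'/a_n^2$, where the $X_i$ now denote the observed vectors. All bounds below are uniform in $\cI$. The second inequality in \eqref{feller}, truncation and symmetry show that $s_\cI$ and $V_\cI$ are $\Op(1)$.

For i.i.d.\ symmetric real variables $y_1,\dots,y_N$, the inequality of Esseen (1968) gives $\PP(|\sum_iy_i|\le x)\le C\{N\,\E\min(1,y_1^2/x^2)\}^{-1/2}$. For the first coordinate of $X_1$, the last expectation is at least $\Lambda(x)/p$. By \eqref{feller}, $|s_\cI|$ is therefore bounded away from zero in probability when $\#\cI\ge n/(4p)$.

If $\#\cI\ge n/3$, split $\cI$ into $p$ sets $\cI_j$, each with at least $n/(4p)$ elements. The $s_{\cI_j}$ are independent and spherical, so $\lambda_{\min}(\sum_js_{\cI_j}s_{\cI_j}')$ is bounded away from zero in probability. Furthermore,
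\[
\sum_js_{\cI_j}s_{\cI_j}'\preceq\Big(\sum_js_{\cI_j}'V_\cI^{-1}s_{\cI_j}\Big)V_\cI ,
\]
and the scalar factor has mean $p$, by symmetry. Hence $\lambda_{\min}(V_\cI)$ is bounded away from zero in probability.

Now condition on the bootstrap signs and let $\cI=\{i:\eta_i=1\}$. With probability tending to one, both $\cI$ and $\cI^c$ have at least $n/3$ elements. We have
\[
|\xi_\eps|^2-|\xi_\zeta|^2=4\,s_\cI'(V_\cI+V_{\cI^c})^{-1}s_{\cI^c}.
\]
The law of this variable is unchanged if the observations in $\cI^c$ are multiplied by an independent orthogonal matrix $O$ with the Haar distribution. For non-zero vectors $s,\tilde s$ and positive definite matrices $V,\widetilde V$, consider
\[
\Phi(O)=s'(V+O\widetilde VO')^{-1}O\tilde s .
\]
This function is real analytic, and it is positive when $O\tilde s$ is a positive multiple of $s$. Since $p\ge2$, this happens in both components of the orthogonal group. The zero set of $\Phi$ is therefore Haar-null, and the Haar measure of $\{|\Phi|\le r\}$ tends to zero with $r$. By joint continuity, the convergence is uniform for $(s,V,\tilde s,\widetilde V)$ in compact sets. We have shown that $(s_\cI,V_\cI,s_{\cI^c},V_{\cI^c})$ stays in such a set with arbitrarily high probability. This proves \eqref{anti}, and Lemma \ref{lem:pval} applies.
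\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:nosmooth} b)]
\emph{Reduction to a fixed configuration.} Take $\mu=0$ and $\Sigma=I$, and order the radii as $R_{(1)}>R_{(2)}>\cdots$. The variables $(\log R_i)^{-2}$ are uniform, so $n^{-1/2}\log(R_{(p)}/R_{(p+1)})$ converges in law to a positive variable. The linear map that sends the $p$ largest observations to the canonical basis has norm $\Op(1/R_{(p)})$. With probability tending to one, it sends the other $m=n-p$ observations to within $\exp(-n^{1/3})$ of the origin.

The configuration formed by the canonical basis and $m$ copies of the origin has covariance matrix $n^{-1}I-n^{-2}\one\one'$. Its eigenvalues are at least $1/(2n)$ for $n\ge2p$. Replacing the sample by this configuration thus changes the residuals by $O(n^C\exp(-n^{1/3}))$. It changes $T_n$, $T_n^\star$ and $\Tbbr$ by $\op(n^{-2})$. For $\Tbbr$, this uses the fact, noted below, that the rotated sample has an inverse covariance matrix of order $\Op(1)$.

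The residuals of the configuration are $y_1,\dots,y_p$ and $m$ copies of a vector $y_0$, where
\[
|y_0|^2=p/m,\qquad y_j'y_0=-1,\qquad y_j'y_k=n\,\ind\{j=k\}-1\qquad(1\le j,k\le p).
\]
Since $w$ is a Schwartz function, the Fourier transform of $w$ times any polynomial is $O(n^{-k})$, for every $k$, at frequencies of norm at least $\sqrt n/2$. We call such terms negligible. With $\kappa_2=\int t_1^2t_2^2\,w$, rotation invariance gives
\[
\int(t'v)^2(t'y)^2w=\kappa_2\{|v|^2|y|^2+2(v'y)^2\},\qquad
\int(t'v)(t'y)^3w=3\kappa_2|y|^2\,v'y .
\]

\emph{Sign changes.} Put $\sigma=\sum_{j\le p}\eta_j$, $N=\sum_{i>p}\eta_i$ and $v=n^{-1/2}\sum_{j\le p}\eta_jy_j$. Then $|v|^2=p-\sigma^2/n$ and $v'y_0=-\sigma/\sqrt n$. Writing $a=t'y_0$ and $\phi_0=(m/n)\cos a$, we have $W_n^\star=W^{(1)}+W^{(2)}$, where
\begin{align*}
W^{(1)}&=-\phi_0\,t'v+\frac N{\sqrt n}(\sin a-\phi_0a),\\
W^{(2)}&=\frac1{\sqrt n}\sum_{j\le p}\eta_j\sin(t'y_j)-\frac1n\Big(\frac{Na}{\sqrt n}+t'v\Big)\sum_{j\le p}\cos(t'y_j).
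\end{align*}
Uniformly in the signs, $\langle W^{(1)},W^{(2)}\rangle$ is negligible and $\|W^{(2)}\|^2=\frac p{2n}\int w+O(n^{-3/2})$. Also, in the norm $\|\cdot\|$,
\[
W^{(1)}=-\Big(1-\frac pn-\frac{a^2}2\Big)t'v+\frac N{\sqrt n}\Big(\frac{pa}n+\frac{a^3}3\Big)+O(n^{-2}).
\]
Squaring and integrating, we get
\[
T_n^\star=b_n+\frac1n\Big\{2(\kappa+\kappa_2)\,p\,\sigma\,\frac Nn-(\kappa+2\kappa_2)\,\sigma^2\Big\}+O(n^{-3/2}),
\]
where $b_n$ does not depend on the signs. Since the residuals sum to zero, $T_n$ is the value of $T_n^\star$ when all the signs are positive. The expression in braces then tends to $\kappa p^2$. For random signs, $N/n\to0$ and the expression is at most $\op(1)$. Therefore $n(T_n-T_n^\star)\ge\kappa p^2-\op(1)$. As $n\delta_n\to0$, it follows that $\hat p\to0$.

\emph{Rotations.} The rotated sample consists of $\sqrt{n-1}\,u_j$ for $j\le p$ and $\sqrt{p/m}\,u_i$ for $i>p$. Its covariance matrix equals $\sum_{j\le p}u_ju_j'+\op(1)$ and has trace at most $p$. Its inverse square root $B$ thus satisfies $|B|=\Op(1)$ and $B\succeq p^{-1/2}I$.

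Write the new residuals as $\tilde y_j$ for $j\le p$ and $\tilde y_0+v_i$ for $i>p$. Here $v_i=\sqrt{p/m}\,B(u_i-\bar u)$, and $\bar u$ is the mean of $u_{p+1},\dots,u_n$. Put $\Omega=\sum_iv_iv_i'=B\{I+\op(1)\}B$. The third central sample moments of the $u_i$ tend to zero, so, in the norm $\|\cdot\|$,
\begin{equation}\label{bulk}
\frac1{\sqrt n}\sum_{i>p}\sin\{t'(\tilde y_0+v_i)\}=\frac1{\sqrt n}\Big(m-\frac{t'\Omega t}2\Big)\sin(t'\tilde y_0)+\op(1/n).
\end{equation}
Let $\widetilde Y$ be the matrix with columns $\tilde y_1,\dots,\tilde y_p$. The residuals have mean zero and covariance matrix $I$, which means that
\[
\tilde y_0=-\widetilde Y\one/m,\qquad\widetilde Y(I+\one\one'/m)\widetilde Y'=nI-\Omega .
\]
Hence $\widetilde Y'\widetilde Y=n\{I+\op(1)\}$ and $\widetilde Y'\widetilde Y\preceq n(I+\one\one'/m)^{-1}$. These relations give $n|\tilde y_0|^2\to p$ and $|\tilde y_0|^2\le p/m=|y_0|^2$.

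Up to negligible terms, the $p$ large residuals contribute $\frac p{2n}\int w$ to each of $T_n$ and $\Tbbr$. By \eqref{bulk},
\[
\Tbbr-T_n=\frac{m^2}n\big\{\|\sin(t'\tilde y_0)\|^2-\|\sin(t'y_0)\|^2\big\}-\int(t'\tilde y_0)^2\,t'\Omega t\,w(t)\,dt+\op(1/n).
\]
The norm $\|\sin(t'y)\|$ depends only on $|y|$ and is increasing for small $|y|$, so the first term is at most zero. With probability tending to one, $\Omega\succeq I/(2p)$ and the integral is at least $c/n$. Thus $\PP(\Tbbr\ge T_n)\to0$, which completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:power}]
Since $\sum_i|e_i|^2=np$, the conditional means of $T_n^\star$ and $\Tzn$ are at most $2\int w+2p\kappa$. Given the data, the rotated sample satisfies (S), so the conditional mean of $\Tbbr$ is bounded by Theorem \ref{thm:null} a). Markov's inequality now gives a).

For b), Lemma \ref{lem:coll} and the proof of Theorem \ref{thm:add} give $T_n=\kappa|\xi_\eps|^2+\op(1)$ and $T_n^\star=\kappa|\xi_\zeta|^2+\op(1)$. Condition \eqref{anti} involves only the $Z_i$ and the signs, and it was verified in the proof of Theorem \ref{thm:nosmooth} a). Lemma \ref{lem:pval} applies.
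\end{proof}

\section*{References}
\small
\begin{description}

\item Albisetti, I., Balabdaoui, F. and Holzmann, H., 2020. Testing for spherical and elliptical symmetry. \textsl{J. Multivariate Anal.}, \textbf{180}, 104667.

\item Athreya, K. B., 1987. Bootstrap of the mean in the infinite variance case. \textsl{Ann. Statist.}, \textbf{15}, 724--731.

\item Babi\'c, S., Gelbgras, L., Hallin, M. and Ley, C., 2021. Optimal tests for elliptical symmetry: specified and unspecified location. \textsl{Bernoulli}, \textbf{27}, 2189--2216.

\item Bianco, A. M., Boente, G. and Rodrigues, I. M., 2015. Conditional tests for elliptical symmetry using robust estimators. arXiv:1502.05600.

\item Cavaliere, G., Georgiev, I. and Taylor, A. M. R., 2013. Wild bootstrap of the sample mean in the infinite variance case. \textsl{Econometric Rev.}, \textbf{32}, 204--219.

\item Eaton, M. L. and Efron, B., 1970. Hotelling's $T^2$ test under symmetry conditions. \textsl{J. Amer. Statist. Assoc.}, \textbf{65}, 702--711.

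\item Efron, B., 1969. Student's $t$-test under symmetry conditions. \textsl{J. Amer. Statist. Assoc.}, \textbf{64}, 1278--1302.

\item Esseen, C. G., 1968. On the concentration function of a sum of independent random variables. \textsl{Z. Wahrsch. Verw. Gebiete}, \textbf{9}, 290--308.

\item Feller, W., 1967. On regular variation and local limit theorems. In: \textsl{Proc. Fifth Berkeley Symp. Math. Statist. Probab.}, Vol. II, Part 1, pp. 373--388.

\item Gin\'e, E. and G\"otze, F., 2004. On standard normal convergence of the multivariate Student $t$-statistic for symmetric random vectors. \textsl{Electron. Commun. Probab.}, \textbf{9}, 162--171.

\item Gin\'e, E., G\"otze, F. and Mason, D. M., 1997. When is the Student $t$-statistic asymptotically standard normal? \textsl{Ann. Probab.}, \textbf{25}, 1514--1531.

\item Henze, N., Klar, B. and Meintanis, S. G., 2003. Invariant tests for symmetry about an unspecified point based on the empirical characteristic function. \textsl{J. Multivariate Anal.}, \textbf{87}, 275--297.

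\item Henze, N. and Mayer, C., 2020. More good news on the HKM test for multivariate reflected symmetry about an unknown centre. \textsl{Ann. Inst. Statist. Math.}, \textbf{72}, 741--770.

\item Huffer, F. and Park, C., 2007. A test for elliptical symmetry. \textsl{J. Multivariate Anal.}, \textbf{98}, 256--281.

\item Koltchinskii, V. and Sakhanenko, L., 2000. Testing for ellipsoidal symmetry of a multivariate distribution. In: \textsl{High Dimensional Probability II}, pp. 493--510.

\item Ledoux, M. and Talagrand, M., 1991. \textsl{Probability in Banach Spaces}. Springer, Berlin.

\item LePage, R., 1992. Bootstrapping signs. In: \textsl{Exploring the Limits of Bootstrap}, Eds. LePage, R. and Billard, L., Wiley, New York, pp. 215--224.

\item Neuhaus, G. and Zhu, L.-X., 1998. Permutation tests for reflected symmetry. \textsl{J. Multivariate Anal.}, \textbf{67}, 129--153.

\item O'Brien, G. L., 1980. A limit theorem for sample maxima and heavy branches in Galton--Watson trees. \textsl{J. Appl. Probab.}, \textbf{17}, 539--545.

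\item Zhu, L.-X. and Neuhaus, G., 2003. Conditional tests for elliptical symmetry. \textsl{J. Multivariate Anal.}, \textbf{84}, 284--298.

\end{description}

\end{document}
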